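\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hb}{H_{\mathrm{b}}}
\newcommand{\kstar}{k^*}
\newcommand{\Pe}{P_e}

\title{Cross-Silo De-Anonymization from Two Tangent Lines:\\
       A Short Proof of the Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Li showed that identifying one person among $n$ from
randomized-response reports takes on the order of $\kstar=\ln n/I_1$
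reports, where $I_1$ is the mutual information of one report.
Their argument locates the transition between $\kstar$ and $2\kstar$.

We give a short, self-contained proof of their theorem that also closes this
gap. A tangent line to $\tanh$ bounds every moment of the likelihood ratio in
terms of $I_1$ alone. Together with the fact that a maximum is at most a sum,
this shows that the maximum-likelihood attack errs with probability at most
$n^{-\delta^2/6}$ given $(1+\delta)\kstar$ or more reports, and that every
attack succeeds with probability at most $n^{-\delta^2/4}$ given
$(1-\delta)\kstar$ or fewer. Both bounds hold for all $\delta\in(0,1)$, all $n$
and all privacy levels. The upper bounds of Liu and Li are the case of the
moment of order $1/2$. Their lower bound for arbitrary mechanisms follows from
a tangent line to the logarithm. We also show that the order $\delta^2$ of the
error exponent cannot be improved.
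\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Motivation}

Suppose that each of $k$ data silos releases a privatized report about the same
unknown member of a population of size $n$. Each report carries $I_1$ nats of
information, and naming the person takes $\ln n$ nats. One therefore expects
anonymity to end near $\kstar=\ln n/I_1$ reports.

The phase transition theorem of Liu and Li~\cite{liuli} makes this precise.
It has three parts, in which $\Pe$ is the probability of naming the wrong person.
\begin{description}
\item[T1 (their Theorem 6.4).] For arbitrary mechanisms, every estimator has
  $\Pe\ge 1-(kI_1+1)/\ln n$.
\item[T2 (their Theorem 6.5).] For binary randomized response (RR) with
  parameter $\eps$, the maximum-likelihood (ML) estimator has
  $\Pe\le(n-1)\bigl(\frac{1+e^{-B}}2\bigr)^k$, where $B=\ln\cosh(\eps/2)$.
\item[T3 (the proof of their Corollary 6.7).] For RR, the ML estimator has
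  $\Pe\le n^{-\delta}$ when $k\ge2(1+\delta)\kstar$. For bounded $\eps$,
  $\kstar=\Theta(\log n/\eps^2)$.
\end{description}

\subsection{Beyond the Factor of Two}

The statement of Corollary 6.7 in \cite{liuli} goes further than its proof.
It asserts polynomially small error as soon as $k>(1+\delta)\kstar$, with an
exponent written $\Omega(\delta)$ there and $\delta$ in the introduction.
We prove polynomially small error throughout this range. The exponent,
however, is of order $\delta^2$ as $\delta\to0$, and we show that an exponent
linear in $\delta$ is false at that distance from the threshold.

Reaching the sharp threshold costs no extra work. The analytic step in
\cite{liuli} compares one moment of a likelihood ratio with $I_1$, through a sign
analysis of hyperbolic functions. Written for a general moment, that comparison
is just the concavity of $\tanh$.

\subsection{Contributions}

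\begin{enumerate}
\item \textbf{A one-line moment bound (Lemma~\ref{lem:key}).}
  The likelihood ratio $L$ of $k$ randomized responses satisfies
  $\|L\|_s\le e^{(s-1)kI_1}$ for all $s>0$ and all $\eps>0$.
\item \textbf{A short proof of the phase transition
  (Theorems~\ref{thm:fano} and~\ref{thm:rr}, Corollary~\ref{cor:main}).}
  We prove T1--T3 with their original constants, without invoking any theorem
  of information theory. For RR and $\delta\in(0,1)$ the same lines give
  \begin{align*}
    k\le(1-\delta)\kstar&\;\Longrightarrow\;\Pe\ge1-n^{-\delta^2/4}
       &&\text{for every estimator},\\
    k\ge(1+\delta)\kstar&\;\Longrightarrow\;\Pe\le n^{-\delta^2/6}
       &&\text{for the ML estimator}.
  \end{align*}
\item \textbf{Tightness of the exponent (Proposition~\ref{prop:tight}).}
  For each fixed $\eps$, the exponent in the last line is optimal up to a
  constant factor.
\end{enumerate}

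\subsection{Paper Organization}

Section~\ref{sec:related} describes the earlier ideas that we use, and
Section~\ref{sec:model} fixes notation. The whole proof is in
Section~\ref{sec:threshold}. Section~\ref{sec:tight} treats the exponent,
Section~\ref{sec:discussion} compares the proof with earlier ones, and
Section~\ref{sec:conclusion} states its scope.

\section{Related Work}\label{sec:related}

\paragraph{Identification as channel coding.}
A table of random attributes is a random codebook, and RR is a binary symmetric
channel. For fixed $\eps$, the location of the threshold is therefore an
instance of Shannon's coding theorem~\cite{shannon}. This correspondence has
been used for biometric identification~\cite{willems} and for database
de-anonymization~\cite{shirani}. The shortest proof we know that the error
tends to zero below capacity is that of Lomnitz and Feder~\cite{lomnitz}, which
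uses Markov's inequality, a union bound and the law of large numbers.

\paragraph{Error exponents.}
The closest earlier arguments are Gallager's random-coding
bound~\cite{gallager65} and Arimoto's converse~\cite{arimoto}.
Theorem~\ref{thm:rr} consists of their two bounds for this channel, which we
derive together from one estimate on a maximum. In Gallager's notation,
Lemma~\ref{lem:key} reads $E_0(\rho)\ge\rho I_1/(1+\rho)$ for $\rho>-1$.
The right side is the classical approximation to $E_0$ for very noisy
channels~\cite[Chapter~5]{gallager68}. Our observation is that for RR it is a
true inequality at every noise level, with a one-line proof. The case $\rho=1$
is Lemma F.1 of \cite{liuli}. We know of no earlier statement of the general
case, although so elementary a fact may have been noticed before. Comparisons
of $E_0$ among channels of equal capacity appear in \cite{extremes}.

\paragraph{Concentrated differential privacy.}
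For $s>1$, Lemma~\ref{lem:key} has the form of a concentrated-DP
bound~\cite{bun} whose parameter is a KL divergence. Steinke~\cite{steinke} and
Harrison and Manurangsi~\cite{harrison} prove bounds of this form for RR and
other mechanisms, in some cases by differentiating in $\eps$, as we do. They
compare the outputs on two neighboring inputs. We compare an output with the
uniform distribution, and the attack needs orders $s<1$.

\paragraph{Change of measure.}
Our proof of T1 is the standard variational proof of Fano-type bounds (see
\cite{gms} for such arguments), applied directly to a product reference law.
The comparison with a noisier channel in Section~\ref{sec:tight} follows
Haroutunian's approach to the sphere-packing bound~\cite{haroutunian}.

\section{Model, Definitions, and Assumptions}\label{sec:model}

\subsection{Setting and Assumptions}

Let $n\ge2$ and $k\ge1$. The target $Z$ is uniform on $[n]$, and silo $i$
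publishes $Y_i$. An estimator $\hat Z$ is a function of what the adversary sees,
and $\Pe=\Pr[\hat Z\ne Z]$. Randomized estimators are covered by conditioning on
their coins. Information is measured in nats, and $\kstar=\ln n/I_1$.
We use the two models of \cite{liuli}.

\begin{definition}[General model]
The outputs $Y_1,\dots,Y_k$ are mutually independent given $Z$, and
$I(Z;Y_i)=I_1$ for each $i$. The adversary sees $Y=(Y_1,\dots,Y_k)$.
\end{definition}

\begin{remark}
Conditional independence is worded pairwise in \cite{liuli}, but Lemma 6.1
there uses mutual independence, and T1 requires it. Indeed, three uniform
additive shares of $Z$ modulo $n$ are pairwise independent given $Z$ and have
$I_1=0$, yet they determine $Z$.
\end{remark}

\begin{definition}[RR model]
The table $X=(X_{z,i})_{z\in[n],\,i\in[k]}$ consists of independent uniform
signs, independent of $Z$. The output $Y_i$ is $X_{Z,i}$, flipped independently
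with probability $q=1/(1+e^\eps)$, where $\eps>0$. The adversary sees $X$ and
$Y$. Here $I_1=I(X_{Z,i};Y_i)=\ln2-\Hb(q)$, with $\Hb$ the binary entropy.
\end{definition}

Put $t=\eps/2$. Then RR maps a sign $a$ to a sign $y$ with probability
$e^{tay}/(2\cosh t)$, and $\E[X_{Z,i}Y_i]=\tanh t$. Hence
\begin{equation}\label{eq:I}
  I_1=\E\ln\frac{e^{tX_{Z,i}Y_i}}{\cosh t}
     =t\tanh t-\ln\cosh t=\int_0^t u\tanh'(u)\,du .
\end{equation}

\subsection{The Decoupled Law}

Let $P$ be the true joint law. Let $Q$ be the law under which
$Z,Y_1,\dots,Y_k$ (and $X$, in the RR model) keep their marginals but are
independent. In either model $\Lambda=dP/dQ$ is the product of the $k$
single-silo likelihood ratios, so the definition of mutual information gives
\begin{equation}\label{eq:KL}
  \E_P\ln\Lambda=kI_1 .
\end{equation}
In the RR model $\Lambda=L_Z$, where
\[
  L_z=\prod_{i=1}^k\frac{e^{tX_{z,i}Y_i}}{\cosh t}.
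\]
Thus $P[A\mid Z=z]=\E_Q[L_z\one_A]$ for each event $A$ determined by $(X,Y)$.
The ML estimator maximizes $L_z$, with ties broken arbitrarily.
Under $Q$ the $nk$ signs $X_{z,i}Y_i$ are independent and uniform, so
$L_1,\dots,L_n$ are independent copies of one variable $L$.
For $s>0$ we write $\|L\|_s=(\E_Q L^s)^{1/s}$, so that
\begin{equation}\label{eq:norm}
  \|L\|_s=\Bigl(\frac{(\cosh st)^{1/s}}{\cosh t}\Bigr)^{k}.
\end{equation}

\section{Phase Transition Theorems}\label{sec:threshold}

\subsection{Key Lemma: Mutual Information Bounds Every Moment}

\begin{lemma}[Moment bound]\label{lem:key}
For all $s>0$ and $\eps>0$, we have $\|L\|_s\le e^{(s-1)kI_1}$.
\end{lemma}

\begin{proof}
On $[0,\infty)$ the function $\tanh$ is concave, so it lies below its tangent
line at any point $u$. By \eqref{eq:norm} and \eqref{eq:I},
\[
  \frac1k\ln\|L\|_s=\int_0^t(\tanh su-\tanh u)\,du
  \le\int_0^t(su-u)\tanh'(u)\,du=(s-1)I_1 .\qedhere
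\]
\end{proof}

\subsection{Lower Bound for Arbitrary Mechanisms}

\begin{theorem}[Fano-type bound]\label{thm:fano}
In either model, every estimator satisfies $\Pe\ge1-(kI_1+1)/\ln n$.
In particular, $\Pe\ge\delta-1/\ln n$ when $k\le(1-\delta)\kstar$.
\end{theorem}

\begin{proof}
Let $W=n$ if $\hat Z=Z$, and $W=1$ otherwise. Under $Q$ the estimator is correct
with probability $1/n$, so $\E_QW\le2$. By \eqref{eq:KL} and the tangent line
bound $\ln x\le x-1$,
\[
  (1-\Pe)\ln n-kI_1=\E_P\ln\frac W\Lambda
  \le\E_P\frac W\Lambda-1\le\E_QW-1\le1 .\qedhere
\]
\end{proof}

\subsection{Upper and Lower Bounds for Randomized Response}

\begin{theorem}[The Gallager and Arimoto bounds]\label{thm:rr}
In the RR model:
\begin{enumerate}[(a)]
\item for $\frac12\le s\le1$, the ML estimator satisfies
  $\Pe\le(n-1)^{1/s-1}\|L\|_s$;
\item for $s\ge1$, every estimator satisfies $1-\Pe\le n^{1/s-1}\|L\|_s$.
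\end{enumerate}
\end{theorem}

\begin{proof}
If $M$ is the largest of $m$ of the variables $L_z$, then $M^s$ is at most the
sum of their $s$-th powers. By Jensen's inequality,
\begin{equation}\label{eq:max}
  \E_QM^r\le(m\,\E_QL^s)^{r/s}\qquad(0\le r\le s).
\end{equation}

\textbf{(a)} Given $Z=z$, an error requires $L_z\le M:=\max_{w\ne z}L_w$.
Under $Q$ these two variables are independent, so
\[
  P[\hat Z\ne z\mid Z=z]\le\E_Q\bigl[L_z\one_{\{L_z\le M\}}\bigr]
  \le\E_Q\bigl[L_z^sM^{1-s}\bigr]=\E_QL^s\cdot\E_QM^{1-s}.
\]
Apply \eqref{eq:max} with $m=n-1$ and $r=1-s$.

\textbf{(b)} We have
$1-\Pe=\frac1n\sum_z\E_Q[L_z\one_{\{\hat Z=z\}}]\le\frac1n\E_Q\max_zL_z$.
Apply \eqref{eq:max} with $m=n$ and $r=1$.
\end{proof}

It remains only to choose $s$.

\begin{corollary}[Sharp threshold]\label{cor:main}
In the RR model, the following hold for all $n\ge2$, $\eps>0$ and
$\delta\in(0,1)$.
\begin{enumerate}[(i)]
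\item With $B=\ln\cosh(\eps/2)$, the ML estimator satisfies
  \[
    \Pe\le(n-1)\Bigl(\frac{1+e^{-B}}2\Bigr)^k\le(n-1)\,e^{-kI_1/2}.
  \]
  In particular, $\Pe\le n^{-\delta}$ when $k\ge2(1+\delta)\kstar$.
\item If $k\ge(1+\delta)\kstar$, the ML estimator satisfies
  $\Pe\le n^{-(\sqrt{1+\delta}-1)^2}\le n^{-\delta^2/6}$.
\item If $k\le(1-\delta)\kstar$, every estimator satisfies
  $1-\Pe\le n^{-(\sqrt{1-\delta}-1)^2}\le n^{-\delta^2/4}$.
\item We have $8\ln n/\eps^2\le\kstar\le8\cosh^2(\eps/2)\ln n/\eps^2$.
  Thus $\kstar=\Theta(\log n/\eps^2)$ for bounded $\eps$.
\end{enumerate}
\end{corollary}

\begin{proof}
\textbf{(i)} Take $s=\frac12$ in Theorem~\ref{thm:rr}(a) and
Lemma~\ref{lem:key}. The base in \eqref{eq:norm} is then
$\cosh^2(t/2)/\cosh t=(1+e^{-B})/2$.

\textbf{(ii), (iii)} Let $x=1+\delta$ or $x=1-\delta$ respectively, and take
$s=1/\sqrt x$. In both cases $(s-1)kI_1\le(s-1)x\ln n$. By Lemma~\ref{lem:key},
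the corresponding bound in Theorem~\ref{thm:rr} is at most
\[
  n^{1/s-1+(s-1)x}=n^{-(\sqrt x-1)^2}=n^{-\delta^2/(1+\sqrt x)^2}.
\]
Here $(1+\sqrt x)^2$ is less than $6$ in the first case and less than $4$ in the
second.

\textbf{(iv)} Insert $1/\cosh^2t\le\tanh'(u)\le1$ into \eqref{eq:I}.
\end{proof}

This completes the proof. Theorem~\ref{thm:fano} is T1, parts (i) and (iv) are
T2 and T3, and parts (ii) and (iii) place the transition at $\kstar$ itself.

\begin{remark}[Other forms stated by Liu and Li]
Put $C_{\rm ML}=-\ln\frac{1+e^{-B}}2$ and $k^*_{\rm ML}=\ln n/C_{\rm ML}$.
Part (i) gives $\Pe\le n^{-\delta}$ for $k\ge(1+\delta)k^*_{\rm ML}$. Also
$I_1/2\le C_{\rm ML}=\int_0^t(\tanh u-\tanh\frac u2)\,du\le\eps^2/16$, so (iv)
gives $k^*_{\rm ML}=2\kstar(1+O(\eps^2))$. If $I_1\ge\alpha>0$, part (i) gives
$\Pe\le n^{-\delta}$ for $k\ge2(1+\delta)\ln n/\alpha$. This is their
impossibility theorem for non-coordinated defenses \cite[Theorem~7.3]{liuli}.
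\end{remark}

\section{Tightness of the Exponent}\label{sec:tight}

Nothing above depends on this section. Its purpose is to show that the
$\delta^2$ in Corollary~\ref{cor:main}(ii) is not a loss of the method.

\begin{proposition}[The exponent is quadratic]\label{prop:tight}
Fix $\eps>0$ and $\delta\in(0,1)$, and let $C=8\sinh^2(\eps/2)/I_1$.
In the RR model with $k=\lfloor(1+\delta)\kstar\rfloor+1$, every estimator
satisfies $\Pe\ge(1-o(1))\,n^{-C\delta^2}$ as $n\to\infty$.
\end{proposition}

\begin{proof}
Let $\theta=1-2q=\tanh t$, and let $P'$ be the noisier RR model with
$\theta'=\theta/(1+2\delta)$ in place of $\theta$. The information
$\ln2-\Hb(\frac{1-\theta}2)$ is convex in $\theta$ and vanishes at $0$, so the
threshold of $P'$ is at least $(1+2\delta)\kstar$. Since
$k/\kstar\to1+\delta$, Corollary~\ref{cor:main}(iii) shows that the given
estimator has error $\Pe'=1-o(1)$ under $P'$.

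The laws $P$ and $P'$ differ only in the distribution of the $k$ independent
flips. By Cauchy--Schwarz,
\[
  (\Pe')^2\le\Pe\cdot\E_P\Bigl[\Bigl(\frac{dP'}{dP}\Bigr)^2\Bigr]
  =\Pe\Bigl(1+\frac{(\theta-\theta')^2}{1-\theta^2}\Bigr)^k
  \le\Pe\,e^{4k\delta^2\sinh^2t},
\]
where we used $\theta-\theta'\le2\delta\theta$ and
$\theta^2/(1-\theta^2)=\sinh^2t$. For large $n$ we have $k\le2\kstar$, so the
last factor is at most $n^{C\delta^2}$.
\end{proof}

\begin{remark}[The rate stated in \cite{liuli}]
For any $c>0$ that does not depend on $\delta$, the implication
$k>(1+\delta)\kstar\Rightarrow\Pe\le n^{-c\delta}$ fails for $\delta<c/C$ and
large $n$. The upper half of \cite[Corollary~6.7]{liuli} must therefore be read
either with the factor $2$ from its proof or with an implied constant that
depends on $\delta$. Parts (i) and (ii) of Corollary~\ref{cor:main} prove these
two readings.
\end{remark}

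\section{Discussion: What Has Been Removed}\label{sec:discussion}

\textbf{Compared with the proof of Liu and Li.}
Working under $Q$ makes information exactly additive, as in \eqref{eq:KL}.
This removes the chain-rule lemma, and one display replaces the appeal to
Fano's inequality. On the attack side, the pairwise Bhattacharyya bound and the
average over Hamming distances give way to \eqref{eq:max}. The three-step
derivative analysis of their Lemma F.1 and the Taylor expansions give way to
Lemma~\ref{lem:key} and the integral \eqref{eq:I}.

\textbf{Compared with short proofs of the coding theorem.}
The argument of \cite{lomnitz} gives $\Pe\to0$ above the threshold for a fixed
channel. To obtain the theorem from it, one must add a large-deviation estimate
for the polynomial rate, a second argument for T2, and a comparison of
exponents for T3. Here these conclusions are a single inequality at different
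values of $s$.

\textbf{Compared with Gallager's route.}
That route shares Theorem~\ref{thm:rr}(a) with ours. It then needs three
separate facts about $E_0$: its slope at $0$ to locate the threshold, a bound on
its curvature to get an exponent of order $\delta^2$, and a comparison of
$E_0(1)$ with $I_1$ to get T3. The tangent line in Lemma~\ref{lem:key} replaces
all three, and the resulting constants do not depend on $\eps$.

\section{Conclusion}\label{sec:conclusion}

The de-anonymization phase transition follows from the concavity of $\tanh$,
the concavity of $\ln$, and the bound of a maximum by a sum. The estimates are
non-asymptotic, so they remain valid when $\eps$ and $\delta$ vary with $n$.

\paragraph{Scope and limitations.}
As in \cite{liuli}, the Fano-type bound covers arbitrary mechanisms, while the
attack is analyzed for binary RR with independent uniform attributes and a
uniform target. The form $\Theta(\log n/\eps^2)$ requires bounded $\eps$,
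because $I_1\le\ln2$. The bounds in terms of $\kstar$ have no such restriction.

\end{document}
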